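# On the Exact Asymptotics of the VC Dimension for Nonoverlapping Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonoverlapping neural network no node feeds more than one other node. The class of nonoverlapping threshold networks on $n$ inputs is known to have Vapnik-Chervonenkis dimension $\Theta(n\log n)$, and the bounds of Schmitt place the leading constant between 1 and 4. We improve both bounds and prove that the dimension is $3n\log_2 n\pm O(n\log\log n)$. Depth three suffices to attain this value. We also determine the constant for every restriction of this class that Schmitt considered. It is 2 if the inputs are binary, if the depth is two, or both. For depth-two networks with a disjunction as output gate it is $3/2$ on real inputs and 1 on binary inputs. Finally, we show that sigmoidal gates do not change the constant 2 for depth two and binary inputs.

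**Keywords:** Neural networks, read-once formulas, threshold gates, sigmoidal gates, Vapnik-Chervonenkis dimension

## 1 Introduction

The number of examples needed for distribution-free learning is governed by the Vapnik-Chervonenkis (VC) dimension of the hypothesis class (Blumer et al., 1989). We study this quantity for nonoverlapping neural networks, that is, networks whose underlying graph is a tree. A learner using these hypotheses chooses the tree as well as the weights and thresholds. We ask exactly how much each of these choices contributes.

Hancock et al. (1994) introduced the class of nonoverlapping threshold networks of arbitrary architecture into learning theory and proved that its VC dimension on $n$ inputs is $O(n\log n)$. Schmitt (1999) showed that this order is correct, even for binary inputs, depth two, and a disjunction as output gate. With the best choice of parameters, his Theorems 1 and 6 give

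$$(1-o(1))\,n\log n\;\le\;\mathrm{VCdim}\;\le\;(4+o(1))\,n\log n ,$$

where logarithms are to base 2. We know of no later improvement of either side.

For networks that may overlap, $w$ weights yield VC dimension $O(w\log w)$ (Baum and Haussler, 1989), and this order is attained (Sakurai, 1993; Maass, 1994). Sakurai (1995) gave explicit leading constants for a family of fixed-depth circuits, with a gap between the two sides. A logarithmic factor also occurs for unions of concepts. Eisenstat and Angluin (2007) showed this by a random construction, and Csikós et al. (2019) showed it for unions of halfspaces. Duplicating inputs makes the latter networks nonoverlapping, but the resulting constant is smaller than 1.

In this article we prove that the VC dimension is $\gamma\, n\log n\pm O(n\log\log n)$ with the following values of $\gamma$.

| Nonoverlapping threshold networks | binary inputs | real inputs |
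|---|---|---|
| arbitrary depth, or any depth bound $d\ge3$ | 2 | 3 |
| depth two | 2 | 2 |
| depth two, disjunction as output gate | 1 | 3/2 |

Of the twelve inequalities in this table, only the lower bound for the entry 1 follows from the work above. We also interpolate across the first row: for inputs from $\{0,\dots,q-1\}$ the main term is $2n\log n+n\log\min(q,n)$.

Schmitt's construction stores about $\log n$ labels per input in the choice of the gate to which the input is connected. We retain this idea. The new point is that a weight and a threshold belonging to the same input can each store another $\log n$ labels, and that the three stores can be read without interference although no computed value may be used twice.

Section 2 fixes notation. Section 3 contains the lower bounds and Section 4 the matching upper bounds. Section 5 treats sigmoidal networks of depth two, and Section 6 treats linear gates.

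## 2 Basic Definitions

We use the model of (Schmitt, 1999). A *nonoverlapping architecture on $n$ inputs* is a rooted tree whose leaves, the *input nodes*, are labelled bijectively by $n$ variables. Edges point towards the root. The other nodes are *gates*. The root is the *output gate*, and the remaining gates are *hidden*. The *depth* is the largest number of edges on a path from a leaf to the root.

A *network* is obtained by giving each gate of in-degree $k\ge 1$ real weights $w_1,\dots,w_k$ and a real threshold $t$. On receiving $x_1,\dots,x_k$, the gate forms $y=\sum_i w_ix_i-t$. A *threshold gate* outputs $\mathbf 1[y\ge0]$, and we say that it *fires* if this value is 1. A *sigmoidal gate* outputs $1/(1+e^{-y})$, and a *linear gate* outputs $y$. The value of a sigmoidal or linear output gate is compared with $1/2$, so that it acts as a threshold gate. Inputs that a construction does not need are attached with weight 0.

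Let $\mathcal T_n$ be the class of all nonoverlapping threshold networks on $n$ inputs, and let $\mathcal T_n^d$ consist of those of depth at most $d$. The class $\mathcal T_n^\vee\subseteq\mathcal T_n^2$ consists of the disjunctions of threshold gates that read disjoint sets of inputs.

The *dichotomies* that a class induces on a finite set $S$ are the restrictions of its functions to $S$. The set is *shattered* if all $2^{|S|}$ dichotomies occur. Put $X_q=\{0,\dots,q-1\}$ for integers $q\ge2$, and $X_\infty=\mathbb R$. We write $\mathrm{VCdim}_q$ for the largest cardinality of a shattered subset of $X_q^n$.

We abbreviate $\{1,\dots,k\}$ by $[k]$. Throughout, $n$ is sufficiently large and all implied constants are absolute. In particular, $q$ and $d$ may depend on $n$.

## 3 Lower Bounds on the VC Dimension for Nonoverlapping Threshold Networks

All labels will be stored in permutations. The first lemma shows that a permutation of $[R]$ can hold almost $R\log R$ bits in such a way that each bit depends on a single value of the permutation. Its proof is the standard combination of random expansion and Hall's theorem, familiar from concentrators (Pinsker, 1973).

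**Lemma 1** *Let $\lambda$ and $R$ be powers of two with $8\lambda^2\le R\le2^\lambda$. Put $N=R-R/\lambda$ and $\ell=\log(R/(4\lambda^2))$. There is a table of words $h(i,c)\in\{0,1\}^\ell$, for $i\in[R]$ and $c\in[N]$, such that for all $y_1,\dots,y_N\in\{0,1\}^\ell$ some permutation $\pi$ of $[R]$ satisfies*

$$h(\pi(c),c)=y_c\qquad\text{for all }c\in[N].$$

*Moreover, $N\ell\ge R(\log R-2\log\lambda-3)$.*

**Proof.** Choose the entries independently and uniformly. Given $y_1,\dots,y_N$, join $c\in[N]$ to $i\in[R]$ if $h(i,c)=y_c$. A matching that covers $[N]$ extends to the required permutation. If there is none, Hall's theorem gives a set $J\subseteq[N]$ of size $j\ge1$ and a set $I\subseteq[R]$ of size $j-1$ such that $h(i,c)\ne y_c$ for all $c\in J$ and $i\notin I$.

For fixed $j$ there are at most $R^{3j}$ choices of $J$, $I$ and $(y_c)_{c\in J}$. Each choice constrains $j(R-j+1)\ge jR/\lambda$ entries. The probability that all these constraints hold is at most

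$$\exp(-2^{-\ell}jR/\lambda)=e^{-4\lambda j}\le R^{-4j}.$$

Hence the table fails for some sequence of words with probability at most $\sum_{j\ge1}R^{-j}<1$. Finally, $\ell\le\lambda$ gives $N\ell\ge R(\ell-1)$. $\square$

We fix parameters for the rest of this section. Let $\lambda$ and $K$ be the powers of two with

$$\log n\le\lambda<2\log n,\qquad \frac{n}{2\lambda^2}<K\le\frac n{\lambda^2}.$$

Let $h,N,\ell$ be given by Lemma 1 for $R=K$, and write $h_s(i,c)$ for bit $s$ of $h(i,c)$. Then

$$N\ell\ge K(\log n-O(\log\log n)).\tag{1}$$

**Theorem 2** *The class of nonoverlapping threshold networks of depth two satisfies*

$$\mathrm{VCdim}_2(\mathcal T_n^2)\ge2n\log n-O(n\log\log n).$$

**Proof.** We reserve inputs for $K+1$ *control numbers* $z_1,\dots,z_K,u$ with values in $[K+1]$. Each is represented in binary by its own $\log K+1\le\lambda$ inputs. A gate subtracts a control number by reading its bits with weights $-1,-2,-4,\dots$. From the other inputs we form

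$$A=\lfloor(n-(K+1)\lambda)/K\rfloor$$

*groups* of $K$ *data inputs* each, denoted $x_{a,i}$ for $a\in[A]$ and $i\in[K]$. Note that $AK=n-O(n/\log n)$.

The network has hidden gates $H_1,\dots,H_K$ and is specified by two permutations $\rho_a,\omega_a$ of $[K]$ for each group $a$. Input $x_{a,i}$ is connected to $H_{\rho_a(i)}$, so every hidden gate has exactly one edge from each group. The edge from group $a$ to $H_{\omega_a(j)}$ has weight $j$. The hidden gates and the output gate $F$ compute

$$H_g=\mathbf 1\Big[\sum_{a=1}^A\omega_a^{-1}(g)\,x_{a,\rho_a^{-1}(g)}\ge z_g\Big],\qquad F=\mathbf 1\Big[\sum_{g=1}^KH_g\ge u\Big].\tag{2}$$

This network is nonoverlapping and has depth two.

For each $(a,c,s)\in[A]\times[N]\times[\ell]$ we define two points, neither of which depends on the permutations. Data inputs that are not mentioned have value 0.

The point $P(a,c,s)$ is given by

$$x_{a,c}=1,\qquad z_g=\begin{cases}1&\text{if }h_s(g,c)=1,\\K+1&\text{otherwise,}\end{cases}\qquad u=1.$$

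The weighted sum of the data inputs lies in $[K]$ at gate $H_{\rho_a(c)}$ and is 0 at all other hidden gates. Only this gate can fire, and

$$F(P(a,c,s))=h_s(\rho_a(c),c).\tag{3}$$

The point $Q(a,c,s)$ is given by

$$x_{a,1}=\dots=x_{a,K}=1,\qquad z_g=c+1-h_s(g,c),\qquad u=K-c+1.$$

The weighted sum of the data inputs at $H_{\omega_a(j)}$ is now $j$, whatever $\rho_a$ is. Since $z_g\in\{c,c+1\}$, the $K-c$ gates with $j>c$ fire and those with $j<c$ do not. The gate with $j=c$ fires if and only if $h_s(\omega_a(c),c)=1$. Therefore

$$F(Q(a,c,s))=h_s(\omega_a(c),c).\tag{4}$$

Now prescribe labels for all these points. By Lemma 1 and (3), we can choose each $\rho_a$ so that all points $P(a,\cdot,\cdot)$ receive their labels. By (4), we can independently choose $\omega_a$ for the points $Q(a,\cdot,\cdot)$. Thus every labelling is realized, which also shows that the points are distinct. Their number is $2AN\ell$, and (1) gives the claim. $\square$

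One more layer allows every data input to carry a threshold of its own.

**Theorem 3** *For $2\le q\le\infty$,*

$$\mathrm{VCdim}_q(\mathcal T_n^3)\ge2n\log n+n\log\min(q,n)-O(n\log\log n).$$

**Proof.** For $q\le8\lambda^2$ this follows from Theorem 2. Otherwise let $R$ be the largest power of two with $R\le\min(q-1,K)$. Then $R\ge8\lambda^2$ and $R\ge\min(q,n)/(4\lambda^2)$. Let $h',N',\ell'$ be given by Lemma 1 for this $R$.

Start from the network (2). Since $R$ divides $K$, we can split every group into *blocks* of $R$ data inputs. Denote the inputs of block $B$ by $x^B_1,\dots,x^B_R$, and choose a permutation $\theta_B$ of $[R]$. For each $j\in[R]$, pass the input $x^B_{\theta_B(j)}$ through a new gate $\mathbf 1[x\ge j]$ of in-degree one, and use the output of this gate in place of the input in (2). The resulting network belongs to $\mathcal T_n^3$.

Every new gate maps 0 to 0 and $R$ to 1. If we replace the data value 1 by $R$ in the points $P$ and $Q$, then (3) and (4) remain true for all choices of the $\theta_B$.

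For each block $B$ and each $(c,s)\in[N']\times[\ell']$, add the point $V(B,c,s)$ given by

$$x^B_i=c-1+h'_s(i,c)\quad(i\in[R]),\qquad z_1=\dots=z_K=1,\qquad u=c,$$

with all other data inputs 0. Consider the new gate of block $B$ with threshold $j$. It fires if $j<c$, does not fire if $j>c$, and outputs $h'_s(\theta_B(c),c)$ if $j=c$. As $B$ lies within one group, its new gates lead to distinct gates $H_g$, along edges of weight at least 1. Hence exactly $c-1+h'_s(\theta_B(c),c)$ of the $H_g$ fire, and

$$F(V(B,c,s))=h'_s(\theta_B(c),c),$$

regardless of the other permutations.

By Lemma 1, the points $P$, $Q$ and $V$ together are shattered. Their coordinates lie in $\{0,\dots,R\}\subseteq X_q$. The number of points $V$ is

$$\frac{AK}{R}N'\ell'\ge AK(\log R-2\log\lambda-3)\ge n\log\min(q,n)-O(n\log\log n).$$

Adding the points $P$ and $Q$ completes the proof. $\square$

The weights and thresholds in both constructions are integers of absolute value at most $n$. Both constructions rely on the ability of the output gate to count. With a disjunction as output gate, we instead spend two weights on each value of a permutation.

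**Theorem 4** *For depth-two networks with a disjunction as output gate,*

$$\mathrm{VCdim}_\infty(\mathcal T_n^\vee)\ge\tfrac32n\log n-O(n\log\log n).$$

**Proof.** Each control number $z_g$ is now a single real input. Put $A'=\lfloor(n-K)/(2K)\rfloor$, and take data inputs $x_{a,i}$ and $x'_{a,i}$ for $a\in[A']$ and $i\in[K]$. For each $a$ choose permutations $\rho_a,\rho'_a,\omega_a$ of $[K]$, and write $w_{a,g}=\omega_a^{-1}(g)$. The network is the disjunction of the gates

$$H_g=\mathbf 1\Big[\sum_{a=1}^{A'}\Big(2w_{a,g}\,x_{a,\rho_a^{-1}(g)}+w_{a,g}^2\,x'_{a,(\rho'_a)^{-1}(g)}\Big)\ge z_g\Big],\qquad g\in[K].$$

All data weights lie in $[K^2]$.

For each $(a,c,s)\in[A']\times[N]\times[\ell]$ we use three points. In the first, the only nonzero data input is $x_{a,c}=1$. We set $z_g=1$ if $h_s(g,c)=1$, and $z_g=K^2+1$ otherwise. As in (3), the output is $h_s(\rho_a(c),c)$. The second point is the same with $x'_{a,c}$ in place of $x_{a,c}$, and the output is $h_s(\rho'_a(c),c)$.

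In the third point, $x_{a,i}=c$ and $x'_{a,i}=-1$ for all $i\in[K]$. The other data inputs are 0, and $z_g=c^2+1-h_s(g,c)$. Gate $H_g$ fires if and only if

$$(w_{a,g}-c)^2\le h_s(g,c)-1,$$

that is, if and only if $g=\omega_a(c)$ and $h_s(g,c)=1$. The output is thus $h_s(\omega_a(c),c)$.

By Lemma 1 these $3A'N\ell$ points are shattered. Since $A'K=n/2-O(K)$, the claim follows from (1). $\square$

For disjunctions on binary inputs no new construction is needed. Theorem 1 of (Schmitt, 1999) states that $\mathcal T^\vee_{r+2^k}$ shatters a set of $rk$ binary points for all $r,k\ge1$. Taking $2^k=K$ and $r=n-K$ gives

$$\mathrm{VCdim}_2(\mathcal T_n^\vee)\ge n\log n-O(n\log\log n).\tag{5}$$

## 4 Matching Upper Bounds for Nonoverlapping Threshold Networks

We count dichotomies on a set $S$ of $m$ points. We may assume $m\ge4n$, and we put $\mu=m/n$. A factor $2^{O(n)}$ can then be absorbed into $\mu^{O(n)}$. In each case we show that the number of dichotomies is at most

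$$n^{\gamma n}\mu^{O(n)}\tag{6}$$

for the appropriate $\gamma\le3$. If $S$ is shattered, (6) implies $\mu\le\gamma\log n+O(\log\mu)$. This gives first $\mu=O(\log n)$ and then $m\le\gamma n\log n+O(n\log\log n)$.

A threshold gate of in-degree $k$ induces at most $2\sum_{i=0}^k\binom{M-1}{i}$ dichotomies on $M\ge1$ points (Cover, 1965). This number is at most $2M^k$. For $M\ge k$ it is also at most $2(eM/k)^k$.

The first bound follows the scheme of (Hancock et al., 1994; Schmitt, 1999), which counts architectures and then dichotomies per architecture. The saving comes from the fact that a gate fed only by other gates sees at most $2^k$ different vectors.

**Theorem 5** *For $2\le q\le\infty$,*

$$\mathrm{VCdim}_q(\mathcal T_n)\le2n\log n+n\log\min(q,n)+O(n\log\log n).$$

**Proof.** Suppose a gate has a gate $G$ as its only predecessor. Then it computes $G$, $1-G$, or a constant. On the finite set $S$, each of these can be computed by one threshold gate reading the predecessors of $G$. After contracting all such pairs, every gate of in-degree one reads an input node.

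There are then at most $n$ gates of in-degree one and at most $n-1$ other gates, hence at most $3n-2$ edges. The number of ordered rooted trees with $j$ edges is at most $4^j$. So at most $64^n\,n!$ architectures have to be considered.

Fix one, and process its gates from the leaves to the root. Consider a gate of in-degree $k$ that reads $j$ input nodes, and fix the values of all earlier gates on $S$. Let $M$ be the number of distinct vectors that the gate receives. Each input node takes at most $\min(m,q)$ values on $S$, so

$$M\le m\qquad\text{and}\qquad M\le2^k\min(m,q)^j.$$

The number of ways in which the gate can behave on $S$ is therefore at most

$$2M^k\le2^{k+1}\,m^{k-1}\min(m,q)^j.$$

Summing over the gates of the tree, we have $\sum(k-1)=n-1$, $\sum j=n$, and $\sum(k+1)\le5n$. The whole class thus induces at most

$$64^n\,n!\cdot32^n\,m^{n-1}\min(m,q)^n\le n^{2n}\min(n,q)^n\mu^{O(n)}\tag{7}$$

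dichotomies. This is (6) with $\gamma=2+\log\min(q,n)/\log n$. $\square$

**Theorem 6** $\mathrm{VCdim}_\infty(\mathcal T_n^2)\le2n\log n+O(n\log\log n)$.

**Proof.** Each input is connected to the output gate or to one of at most $n$ hidden gates, so there are at most $(n+1)^n$ architectures. For a fixed architecture the in-degrees of the hidden gates sum to at most $n$. These gates jointly behave in at most $(2m)^n$ ways on $S$. For each such behaviour the output gate, which has in-degree at most $n$, induces at most $2(e\mu)^n$ dichotomies. The product is (6) with $\gamma=2$. $\square$

In a disjunction, a gate matters only on the points that no earlier gate accepts, and on average it accepts few of them. We therefore need to count small subsets cut off by halfspaces. Given a list $U$ of points, possibly with repetitions, a *cut* is the sublist on which some threshold gate fires.

Part (a) of the next lemma is the argument of Chow (1961). Part (b) is the sampling argument of Clarkson and Shor (1989), which we carry out because the dependence on the dimension matters here. It uses the following consequence of the upper bound theorem (McMullen, 1970): a $k$-dimensional polytope with at most $m$ vertices has at most $2m^{\lfloor k/2\rfloor}$ facets.

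**Lemma 7** *Let $U$ be a list of at most $m$ points in $\mathbb R^k$, where $k\ge1$, and let $s\ge0$. The number of cuts of size $s$ is at most*

*(a) $(s+1)^k$ if all points are binary,*

*(b) $2m^{k/2}\big(2e(1+s/k)\big)^k$ in general.*

**Proof.** (a) Suppose two different cuts $T,T'$ of size $s$ have the same vector sum. Then $T\setminus T'$ and $T'\setminus T$ are nonempty and have the same centroid. By convexity, the gate defining $T$ fires on the first centroid but not on the second, a contradiction. So a cut of size $s$ is determined by its sum, which lies in $\{0,\dots,s\}^k$.

(b) If $|U|\le k$, there are at most $2^k$ cuts. Let $|U|>k$. Every cut can be defined by strict inequalities and therefore survives a small perturbation of the points. We may thus assume that any $k+1$ points are affinely independent.

For a cut $T$, consider the polyhedral cone of affine functions that are nonnegative on $T$ and nonpositive on $U\setminus T$. This cone is nonzero and contains no line, so it has an extreme ray. A generator $f$ of that ray vanishes at exactly $k$ points of $U$. The cut $T$ consists of the points with $f>0$ together with some of these $k$ points. Hence there are at most $2^kE$ cuts of size $s$, where $E$ counts the open halfspaces with $k$ points of $U$ on the boundary and at most $s$ points inside.

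Select each point of $U$ independently with probability $p=k/(k+s)$. Say that one of the $E$ halfspaces *survives* if its $k$ boundary points are selected and none of the points inside it is. This has probability at least $p^k(1-p)^s\ge(p/e)^k$, where $0^0=1$.

If at most $k$ points are selected, at most two halfspaces survive. Otherwise the survivors correspond to distinct facets of the convex hull of the selected points. Taking expectations gives $E(p/e)^k\le2m^{k/2}$, and the claim follows. $\square$

**Theorem 8** *For depth-two networks with a disjunction as output gate,*

$$\mathrm{VCdim}_2(\mathcal T_n^\vee)\le n\log n+O(n\log\log n),\qquad \mathrm{VCdim}_\infty(\mathcal T_n^\vee)\le\tfrac32n\log n+O(n\log\log n).$$

**Proof.** Write the network as $G_1\vee\dots\vee G_n$, where a map $\alpha:[n]\to[n]$ assigns inputs to gates. Put $k_g=|\alpha^{-1}(g)|$. Gates with $k_g=0$ are absent and never fire.

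Let $T_g$ be the set of points of $S$ on which $G_g$ is the first gate to fire, and put $s_g=|T_g|$. The sets $T_g$ determine the dichotomy. Since $\sum_gs_g\le m$, the number of possible vectors $(s_1,\dots,s_n)$ is at most $\binom{m+n}{n}\le(e(\mu+1))^n$. Fix such a vector. Given $\alpha$ and $T_1,\dots,T_{g-1}$, the set $T_g$ is a cut of size $s_g$ in the list of remaining points, projected to the inputs of $G_g$.

For binary inputs we apply Lemma 7(a) and sum over $\alpha$. The number of dichotomies is at most

$$\sum_\alpha\prod_{g=1}^n(s_g+1)^{k_g}=\sum_\alpha\prod_{i=1}^n(s_{\alpha(i)}+1)=\Big(\sum_{g=1}^n(s_g+1)\Big)^n\le(m+n)^n.$$

This gives (6) with $\gamma=1$.

For real inputs and fixed $\alpha$, Lemma 7(b) gives the bound

$$(4e)^n\,m^{n/2}\prod_{g:\,k_g\ge1}(1+s_g/k_g)^{k_g}\le(4e)^n\,m^{n/2}(1+\mu)^n.$$

Here we used the inequality of arithmetic and geometric means with weights $k_g/n$. Multiplying by the $n^n$ choices of $\alpha$ gives (6) with $\gamma=3/2$. $\square$

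Theorems 2 to 6, Theorem 8 and inequality (5) together give our main result.

**Corollary 9** *For all $2\le q\le\infty$ and $d\ge3$, the following hold up to an additive error $O(n\log\log n)$:*

$$\begin{aligned}
\mathrm{VCdim}_q(\mathcal T_n)&=2n\log n+n\log\min(q,n),\\
\mathrm{VCdim}_q(\mathcal T_n^d)&=2n\log n+n\log\min(q,n),\\
\mathrm{VCdim}_q(\mathcal T_n^2)&=2n\log n,\\
\mathrm{VCdim}_\infty(\mathcal T_n^\vee)&=\tfrac32n\log n,\\
\mathrm{VCdim}_2(\mathcal T_n^\vee)&=n\log n.
\end{aligned}$$

*In particular, the class of nonoverlapping threshold networks on $n$ real inputs has VC dimension $(3+o(1))\,n\log n$.*

The proofs also isolate the part of the dimension that is due to the choice of the tree.

**Corollary 10** *The largest value of $\mathrm{VCdim}_q$ for a single nonoverlapping threshold architecture on $n$ inputs is*

$$n\log n+n\log\min(q,n)\pm O(n\log\log n).$$

**Proof.** For the lower bound, fix all $\rho_a$ in Theorems 2 and 3 and omit the points $P$. For the upper bound, note that the contractions in Theorem 5 depend only on the architecture, and omit the factor $64^n\,n!$ from (7). $\square$

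## 5 A Note on Nonoverlapping Sigmoidal Networks of Depth Two

Corollary 3 of (Schmitt, 1999) gives the lower bound $\Omega(n\log n)$ for depth-two networks with threshold or sigmoidal gates on binary inputs. We determine the leading constant for this class too.

We use Theorem 2 of (Warren, 1968) in the following form. Given $M\ge p$ real polynomials of degree at most $d$ in $p$ variables, the set on which none of them vanishes has at most $2(4edM/p)^p$ connected components. We need a version in which variables that occur linearly do not contribute a factor $d$. General bounds of this kind are studied by Basu and Rizzie (2018). Our case has a short proof.

**Lemma 11** *Let $f_1,\dots,f_m$ be real polynomials in $(v,\xi)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$ that are homogeneous linear in $v$ and have degree at most $D$ in $\xi$, where $D\ge1$. If $p=p_1+p_2\le m$, then they attain at most $2(16em/p)^pD^{p_2}$ sign vectors in $\{-,+\}^m$.*

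**Proof.** Let $\phi$ be the polynomial of degree at most $D$ with $\phi(j)=(-1)^j$ for $j=0,\dots,D$, and let $\psi(t)=\prod_{j=0}^D(t-j)$. Consider the $m+p_1\le2m$ polynomials

$$f_i(\phi(t_1),\dots,\phi(t_{p_1}),\xi)\quad(i\in[m]),\qquad\psi(t_1),\dots,\psi(t_{p_1}).$$

They have degree at most $2D$. The set where none of them vanishes therefore has at most $2(16eDm/p)^p$ components.

By homogeneity, every sign vector of the $f_i$ is attained with $v\in(-1,1)^{p_1}$. On each interval $(j-1,j)$ with $j\in[D]$, the polynomial $\phi$ takes every value in $(-1,1)$. So after the substitution, every sign vector is attained with $t$ in each of the $D^{p_1}$ products of such intervals. Different sign vectors, or different products of intervals, give different components. Dividing by $D^{p_1}$ proves the lemma. $\square$

**Theorem 12** *On $n$ binary inputs, the class of nonoverlapping networks of depth at most two with threshold or sigmoidal gates has VC dimension $2n\log n\pm O(n\log\log n)$. The same holds if all gates are sigmoidal.*

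**Proof.** All weighted sums in Theorem 2 are integers. Lower every threshold by $1/2$, multiply the parameters of the hidden gates by a sufficiently large number, and make all gates sigmoidal. The classification of the shattered set is unchanged, which proves the lower bound.

For the upper bound we use the notation of Section 4. Consider architectures with $r\le n$ hidden gates. Such an architecture, together with its gate types, is specified by the set of the least-indexed inputs of the hidden gates, the types of these gates, and the successors of the other $n-r$ inputs. There are at most

$$\binom nr2^r(r+1)^{n-r}\le2^{O(n)}n^{n-r}$$

possibilities. Fix one. Suppose the hidden threshold gates read $n_1$ inputs in total, and there are $r_2\le r$ hidden sigmoidal gates reading $n_2$ inputs in total. The hidden threshold gates behave in at most $(2m)^{n_1}$ ways on $S$. Fix their behaviour.

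Following Bartlett and Williamson (1996), we replace each weight $w_i$ of a hidden sigmoidal gate $g$ by $\xi_i=e^{-w_i}$, and its threshold $t_g$ by $\tau_g=e^{t_g}$. At a binary point $x$ the gate outputs $1/\Delta_{g,x}$, where

$$\Delta_{g,x}=1+\tau_g\prod_{i\text{ read by }g}\xi_i^{x_i}>0.$$

Let $v$ be the vector of weights and threshold of the output gate, padded with unused variables to length $p_1=n+1$. Multiply the weighted sum of the output gate, minus its threshold, by $\prod_g\Delta_{g,x}$. The result is a polynomial $f_x$ that is homogeneous linear in $v$. It has degree at most $n_2+r_2\le2n$ in the other $p_2=n_2+r_2$ variables.

Lowering the output threshold slightly shows that every dichotomy arises from a sign vector of $(f_x)_{x\in S}$ without zeros. As $n<p_1+p_2\le3n+1\le m$, Lemma 11 bounds the number of these vectors by $n^{n_2+r_2}\mu^{O(n)}$.

Since $n_1+n_2\le n$ and $r_2\le r$, each architecture with $r$ hidden gates induces at most $n^{n+r}\mu^{O(n)}$ dichotomies. Multiplying by the number of architectures and summing over $r$ gives (6) with $\gamma=2$. $\square$

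## 6 Nonoverlapping Networks with Linear Gates

Schmitt (1999, Theorem 8) observed that a hidden linear gate in a nonoverlapping network can be merged into its unique successor, and that a linear output gate can be replaced by a threshold gate. These operations preserve the function computed, keep the network nonoverlapping, and do not increase its depth. Our results therefore sharpen his Corollary 9 as well.

**Corollary 13** *The estimates for $\mathcal T_n$, $\mathcal T_n^d$ and $\mathcal T_n^2$ in Corollary 9, and those of Theorem 12, remain valid when linear gates are also allowed. In particular, the class of nonoverlapping networks with threshold or linear gates on $n$ real inputs has VC dimension $3n\log n\pm O(n\log\log n)$.*

## 7 Conclusions

We have determined the VC dimension of the class of nonoverlapping threshold networks up to a relative error $O(\log\log n/\log n)$, for every depth bound of at least two and for binary as well as real inputs. In the extremal networks, the connections, the weights, and the thresholds on single inputs each contribute $n\log n$. The first two contributions are available at depth two on binary inputs. The third needs one more layer and about $n$ input values. Further layers do not change the leading term.

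Our bounds leave the second-order term open, including its sign. For sigmoidal gates we have matching bounds only at depth two on binary inputs. The substitution used in Section 5 does not apply to real inputs or deeper networks, and we do not determine the order of the VC dimension in those cases.
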